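\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hP}{\widehat{P}}

\begin{document}
\allowdisplaybreaks
\title[Reconstruction rate in the SRW distance]{Dimension-free reconstruction rate from Gram matrices in the subspace robust Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

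\begin{abstract}
Suppose that for two probability measures on the unit ball of a separable Hilbert space, the laws of the Gram matrices of $n$ i.i.d.\ samples are within $1/2$ in total variation. We prove that, up to an isometry, the measures are within $O(\sqrt{k}\,n^{-1/4}\log n)$ in the $k$-dimensional subspace robust 2-Wasserstein distance, although their empirical measures may converge only logarithmically. For fixed $k$, the exponent $1/4$ is optimal. Under the analogous total variation hypothesis, we show that $1/4$ is also the optimal exponent in Gromov's reconstruction theorem for spaces of negative type and diameter at most $1$, in the $L^2$ Gromov--Wasserstein distance, and for graphons, in the operator norm distance.
\end{abstract}
\keywords{subspace robust Wasserstein distance; Gram matrix; Gromov--Wasserstein distance; graphon}
\subjclass[2020]{60B10, 60B11, 62R20, 05C80}
\maketitle

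\section{Introduction}
\subsection{Background}
Many data sets consist of pairwise similarities and carry no coordinates, so it is important to know how many samples are needed to tell two populations apart from such data. Let $\mu$ be a probability measure on the unit ball of a real, separable, infinite-dimensional Hilbert space $\cH$. Let $x_1,\ldots,x_n$ be i.i.d.\ samples of $\mu$, with empirical measure $\mu_n$, and let $\Gamma_n(\mu)$ be the law of the Gram matrix $(\langle x_i,x_j\rangle)_{i,j\le n}$. Taken together, the laws $\Gamma_n(\mu)$, $n\ge1$, determine $\mu$ up to a linear isometry of the closed span of its support. This is the uniqueness part of the Dovbysh--Sudakov representation (see \cite{Panchenko}). We ask how accurately a single law $\Gamma_n(\mu)$ determines $\mu$.

The \textbf{$k$-dimensional subspace robust 2-Wasserstein (SRW) distance} of Paty and Cuturi \cite{Paty} is
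\[
S_k(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{\dim E=k}\left(\int\|P_E(x-y)\|^2\,d\pi(x,y)\right)^{1/2},
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $P_E$ is the orthogonal projection onto the subspace $E$. With $\cO$ the group of surjective linear isometries of $\cH$, we put
\[
\overline S_k(\mu,\nu):=\inf_{O\in\cO}S_k(O_\#\mu,\nu).
\]
If samples of $\mu$ and $\nu$ have the same Gram matrix, then $\overline S_1(\mu_n,\nu_n)=0$, and so
\begin{equation}\label{triangle}
\overline S_1(\mu,\nu)\le S_1(\mu,\mu_n)+S_1(\nu,\nu_n).
\end{equation}
Vasan \cite[Theorem 1.1]{Vasan} proved that the worst-case root mean square of $S_1(\mu,\mu_n)$ is of order between $1/\sqrt{\log n}$ and $\sqrt{\log\log n/\log n}$. Hence \eqref{triangle} gives a dimension-free answer to our question, but it cannot give better than a logarithmic one.

The same difficulty arises in two well-known settings. A metric measure space $\bX=(\Omega,d,\mathfrak m)$ is a complete separable metric space with a Borel probability measure. Let $\Gamma_n(\bX)$ be the law of the distance matrix of $n$ i.i.d.\ points. Gromov's reconstruction theorem \cite[Chapter $3\frac12$]{Gromov} says that these laws together determine $\bX$. The standard way to compare two such spaces is the \textbf{Gromov--Wasserstein distance} \cite{Memoli}, which we normalize as
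\[
GW(\bX,\bX'):=\inf_{\pi\in\Pi(\mathfrak m,\mathfrak m')}\left(\iint|d(s,t)-d'(s',t')|^2\,d\pi(s,s')\,d\pi(t,t')\right)^{1/2}.
\]
Xu and Wu \cite{XuWu} relate $GW$ to the laws $\Gamma_n$ by means of empirical Wasserstein rates, whose exponents deteriorate with the dimension. The same deterioration occurs in the empirical rates for Euclidean Gromov--Wasserstein distances in \cite{Zhang}.

A graphon is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Let $\Gamma_n(U)$ be the law of the graph on $\{1,\ldots,n\}$ obtained by drawing i.i.d.\ uniform points $t_i\in[0,1]$ and then joining each pair $i\neq j$ independently with probability $U(t_i,t_j)$. The \textbf{operator norm distance} is
\[
\delta_{\mathrm{op}}(U,U'):=\inf_\pi\big\|U(s,t)-U'(s',t')\big\|_{L^2(\pi)\to L^2(\pi)},
\]
where $\pi$ couples two copies of Lebesgue measure, and the kernel in the variables $(s,s')$, $(t,t')$ is viewed as an integral operator. It dominates the cut distance $\delta_\square$, whereas in the other direction one only has $\delta_{\mathrm{op}}\le C\delta_\square^{1/2}$ \cite[Appendix E]{Janson}. The inverse counting lemma of Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi (\cite[Theorem 3.7(b)]{BCLSV}; see also \cite[Lemmas 10.31 and 10.32]{Lovasz}) gives $\delta_\square(U,U')\le C/\sqrt{\log n}$ when $\Gamma_n(U)$ and $\Gamma_n(U')$ are close. Its proof is the analogue of \eqref{triangle}, and the sampling rate on which it rests is sharp \cite{KV}.

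\subsection{Contribution}
We show that the slow convergence of empirical measures does not limit reconstruction. For measures on the unit ball, knowing $\Gamma_n(\mu)$ to within $1/2$ in total variation determines $\mu$ to within $Cn^{-1/4}\log n$ in $\overline S_1$. Measures supported on two points already force an error of order $n^{-1/4}$, so an unknown isometry of an infinite-dimensional space costs at most a logarithmic factor. In particular, about $\varepsilon^{-4}$ samples, up to logarithms, distinguish any two given measures at distance $\varepsilon$ in $\overline S_1$. By contrast, the empirical measure may need $\exp(c/\varepsilon^2)$ samples to reach accuracy $\varepsilon$. The same method determines the optimal exponent for metric measure spaces of negative type and bounded diameter, and for all graphons in $\delta_{\mathrm{op}}$.

\subsection{Main results}
Let $\cP$ be the set of probability measures on the closed unit ball of $\cH$, and let $\TV$ be the total variation distance. Whenever two samples of size $n$ appear, each is i.i.d., and \emph{the dependence between the two is arbitrary}. The letters $c,C$ denote positive universal constants.

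\begin{theorem}\label{main}
Let $n\ge3$ and $k\in\mathbb N$.
\begin{enumerate}
\item[(a)] Let $\mu,\nu\in\cP$. With probability at least $9/10$, simultaneously for all $O\in\cO$,
\[
S_k^2(O_\#\mu,\nu)\le Ck\log n\left(S_1(O_\#\mu_n,\nu_n)+\frac{\log n}{\sqrt n}\right).
\]
\item[(b)] We have
\[
\frac{c}{n^{1/4}}\le\sup\Big\{\overline S_k(\mu,\nu):\mu,\nu\in\cP,\ \TV(\Gamma_n(\mu),\Gamma_n(\nu))\le\tfrac12\Big\}\le\frac{C\sqrt k\,\log n}{n^{1/4}}.
\]
\end{enumerate}
\end{theorem}

A metric space $(\Omega,d)$ has \textbf{negative type} if $(\Omega,\sqrt d)$ embeds isometrically into a Hilbert space. Examples include subsets of Hilbert spaces and of $L^1$, round spheres and real hyperbolic spaces of any dimension, and weighted trees (see \cite{Lyons}). Let $\mathcal N$ be the class of metric measure spaces of negative type and diameter at most $1$. We write $\bX_n$ for $\bX$ with $\mathfrak m$ replaced by its empirical measure.

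\begin{theorem}\label{gromov}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let $\bX,\bX'\in\mathcal N$. With probability at least $9/10$,
\[
GW^2(\bX,\bX')\le C\sqrt{\log n}\left(GW(\bX_n,\bX_n')+\frac1{\sqrt n}\right).
\]
\item[(b)] We have
\[
\frac{c}{n^{1/4}}\le\sup\Big\{GW(\bX,\bX'):\bX,\bX'\in\mathcal N,\ \TV(\Gamma_n(\bX),\Gamma_n(\bX'))\le\tfrac12\Big\}\le C\Big(\frac{\log n}{n}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

Without the assumption of negative type, the supremum in (b) does not tend to zero (Remark \ref{negtype}).

\begin{theorem}\label{graphon}
For $n\ge3$, with $U,U'$ ranging over all graphons,
\[
\frac{c}{n^{1/4}}\le\sup\Big\{\delta_{\mathrm{op}}(U,U'):\TV(\Gamma_n(U),\Gamma_n(U'))\le\tfrac12\Big\}\le\frac{C\log n}{n^{1/4}}.
\]
\end{theorem}

\begin{remark}
Suppose that the homomorphism densities of each simple graph on $n$ vertices in $U$ and in $U'$ differ by at most $2^{-n^2}$. Inclusion--exclusion then gives $\TV(\Gamma_n(U),\Gamma_n(U'))\le2^{n(n-1)-n^2}\le1/2$. So the upper bound in Theorem \ref{graphon} holds under the hypothesis of the inverse counting lemma.
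\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For a real random variable, $\|F\|_2:=(\E F^2)^{1/2}$. The letter $\cK$ denotes an auxiliary separable Hilbert space.
\item For $\mu\in\cP$, we put $\Sigma:=\int x\otimes x\,d\mu$ and $\hS:=\int x\otimes x\,d\mu_n$. For $\theta>0$, $P_\theta$ is the \textbf{spectral projection} of $\Sigma$ for $[\theta^2,\infty)$, and $Q_\theta:=I-P_\theta$. Since $\operatorname{Tr}\Sigma\le1$, the rank of $P_\theta$ is at most $\theta^{-2}$. Primes denote the corresponding objects for $\nu$.
\item A coupling $\pi$ of two measures in $\cP$ has \textbf{evaluation operators} $X_\pi,Y_\pi:\cH\to L^2(\pi)$, given by $(X_\pi u)(x,y)=\langle u,x\rangle$ and $(Y_\pi u)(x,y)=\langle u,y\rangle$. Thus $X_\pi^*X_\pi$ is the second moment operator of the first marginal. For $K,K':\cK\to\cH$,
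\begin{align*}
\|X_\pi K-Y_\pi K'\|^2&=\sup_{\|w\|\le1}\int\langle w,K^*x-K'^*y\rangle^2\,d\pi,\\
\|X_\pi K-Y_\pi K'\|_{\HS}^2&=\int\|K^*x-K'^*y\|^2\,d\pi.
\end{align*}
\item The \textbf{Hellinger distance} between two densities is $h(p,q):=(\int(\sqrt p-\sqrt q)^2)^{1/2}$. For a bounded linear map $B:\cH\to\R^d$, $p_{B,\mu}$ is the density of $Bx+g$, where $x\sim\mu$ and $g$ is an independent standard Gaussian vector.
\item All the distances in the theorems are at most $2$. So in the proofs of the upper bounds, we assume that $n$ exceeds a large universal constant.
\end{itemize}

\subsection{Idea of Proof of Theorem \ref{main}}
The difficulty is that $O$ depends on the samples. We couple $O_\#\mu$ directly to $\nu$, and use the samples only to test that certain smoothed projections of the two measures are close.

By duality, it suffices to treat one cost $\sum_a\alpha_a\langle e_a,Ox-y\rangle^2$ at a time, where $\alpha_1\ge\alpha_2\ge\cdots\geq 0$ and $\sum_a\alpha_a=1$. We reveal $x$ and $y$ in stages, through linear observations with Gaussian noise. Stage $j$ uses only the directions $e_a$ with $a\lesssim2^j$, and in the direction $e_a$ it uses at most about $4^j/a$ leading eigenvectors of $\Sigma$. This truncation has two properties.
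\begin{itemize}
\item It has only about $4^j$ parameters, up to logarithms. So if the two samples nearly agree, the laws of the observations are within about $2^j/\sqrt n$ in Hellinger distance.
\item The part of the cost that it leaves unexplained has $L^2$ norm $O(2^{-j})$.
\end{itemize}
We keep the observations of $x$ and $y$ equal for as long as possible. A first disagreement at stage $j$ then contributes about $2^{-j}\cdot2^j/\sqrt n=n^{-1/2}$ to the cost, and there are $O(\log n)$ stages.

This scheme follows the multiscale couplings used for empirical Wasserstein rates, as in \cite{Fournier}. We replace partitions by Gaussian observations, as is done in stochastic localization \cite{ElAlaoui,Eldan}. The test is a form of the Hellinger test of Le Cam and Birg\'e \cite{Birge,LeCam}.

\subsection{Organization of this paper}
\begin{itemize}
\item Section \ref{prelim} contains three lemmas.
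\item Section \ref{upper} proves the upper bounds in Theorem \ref{main}.
\item Section \ref{lower} proves the lower bounds in all three theorems.
\item Sections \ref{secgromov} and \ref{secgraphon} prove the upper bounds in Theorems \ref{gromov} and \ref{graphon}.
\item Section \ref{refine} discusses spectral decay and the limits of the results.
\end{itemize}

\section{Some useful preliminary results}\label{prelim}
Throughout this section, $\mu,\nu\in\cP$.

\subsection{Some results on Gaussian observations}
The first lemma turns closeness of two samples into closeness of smoothed populations, uniformly over a linear family of observations.

\begin{lemma}\label{test}
Let $\mathcal B,\mathcal B'$ be nonrandom linear spaces of bounded linear maps $\cH\to\R^d$, each of dimension at most $D$, where $D\ge1$. With probability at least $1-n^{-2}$, for all $B\in\mathcal B$ and $B'\in\mathcal B'$ of norm at most $n^2$ and all $\gamma\in\Pi(\mu_n,\nu_n)$,
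\[
h(p_{B,\mu},p_{B',\nu})\le\frac12\left(\int\|Bx-B'y\|^2\,d\gamma\right)^{1/2}+C\sqrt{\frac{D\log n}{n}}.
\]
\end{lemma}

\begin{proof}
First fix $B,B'$. Write $p=p_{B,\mu}$, $q=p_{B',\nu}$ and $\rho=\int\sqrt{pq}$, and let $\varphi$ be the standard Gaussian density on $\R^d$. Define
\[
f(z):=\log\int\sqrt{\frac{q(w)}{p(w)}}\,\varphi(w-z)\,dw,\qquad
\widetilde f(z):=\log\int\sqrt{\frac{p(w)}{q(w)}}\,\varphi(w-z)\,dw.
\]
Since $\int\sqrt{\varphi(w-z)\varphi(w-z')}\,dw=e^{-\|z-z'\|^2/8}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
f(z)+\widetilde f(z')\ge-\|z-z'\|^2/4.
\end{equation}
We also have $\int e^{f(Bx)}d\mu=\int e^{\widetilde f(B'y)}d\nu=\rho$. Apply Markov's inequality to each sample separately. Outside an event of probability at most $2e^{-t}$,
\[
\int f(Bx)\,d\mu_n\le\log\rho+\frac tn,\qquad\int\widetilde f(B'y)\,d\nu_n\le\log\rho+\frac tn.
\]
Adding these and using \eqref{cs}, we get for every $\gamma\in\Pi(\mu_n,\nu_n)$ that
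\begin{equation}\label{fixedB}
h^2(p,q)=2(1-\rho)\le-2\log\rho\le\frac14\int\|Bx-B'y\|^2\,d\gamma+\frac{2t}n.
\end{equation}

The balls of radius $n^2$ in $\mathcal B$ and $\mathcal B'$ have $1/n$-nets with at most $(3n^3)^D$ elements each. With $t=20D\log n$, inequality \eqref{fixedB} holds for all pairs from these nets with probability at least $1-n^{-2}$. By the joint convexity of $h^2$, we have $h(p_{B,\mu},p_{\widetilde B,\mu})\le\|B-\widetilde B\|/2$, and likewise for $\nu$. Thus passing from $(B,B')$ to the nearest pair in the nets changes each side of the asserted inequality by at most $1/n$.
\end{proof}

The second lemma builds a transport plan from a sequence of such observations.

\begin{lemma}\label{couple}
For $0\le j\le J$, let $B_j,B_j':\cH\to\R^{d_j}$ and $L_j:\R^{d_j}\to\cK$ be bounded linear maps. Put $Z_j=B_jx+g_j$ and $Z_j'=B_j'y+g_j'$, where $x\sim\mu$, $y\sim\nu$ and the standard Gaussian vectors $g_j,g_j'$ are all independent. Let $h_j$ be the Hellinger distance between the laws of $(Z_0,\ldots,Z_j)$ and $(Z_0',\ldots,Z_j')$. Suppose that $\Lambda,\Lambda':\cH\to\cK$ are linear with $\|\Lambda\|^2,\|\Lambda'\|^2\le\kappa$, and that
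\[
F_j:=\|\Lambda x-L_jZ_j\|^2,\qquad F_j':=\|\Lambda'y-L_jZ_j'\|^2
\]
satisfy $\|F_j\|_2,\|F_j'\|_2\le\kappa2^{-j}$ for $0\le j\le J$. Then there is $\pi\in\Pi(\mu,\nu)$ such that
\[
\int\|\Lambda x-\Lambda'y\|^2\,d\pi\le32\kappa\Big(2^{-J}+\sum_{j=0}^J2^{-j}h_j\Big).
\]
\end{lemma}

\begin{proof}
We couple $(x,Z)$ with $(y,Z')$ as follows. For $j=0,\ldots,J$ in turn, draw each of $Z_j$ and $Z_j'$ from its conditional law given its own past. Use the maximal coupling if the two pasts are equal, and the independent coupling otherwise. Finally, draw $x$ from its conditional law given $Z$ and, independently, $y$ from its conditional law given $Z'$. Let $\pi$ be the law of $(x,y)$. Let $\tau$ be the first index with $Z_\tau\ne Z_\tau'$, and put $\tau=J+1$ if there is none.

The densities of $(Z_0,\ldots,Z_j)$ and $(Z_0',\ldots,Z_j')$ are positive. Let $\ell_j$ be the second density divided by the first, evaluated at $(Z_0,\ldots,Z_j)$, and let $\ell_{-1}=1$. The ratio of the conditional densities at step $j$ is $\ell_j/\ell_{j-1}$. Moreover, the conditional law of $Z_j$ given both pasts depends only on the past of $Z$. Therefore, for $0\le j\le J$,
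\[
\mathbb P(\tau=j\mid x,Z)=\Big(1-\frac{\ell_j}{\ell_{j-1}}\Big)_+\prod_{0\le i<j}\min\Big\{1,\frac{\ell_i}{\ell_{i-1}}\Big\}\le2\big|\sqrt{\ell_j}-\sqrt{\ell_{j-1}}\big|.
\]
Here we used $(1-a)_+\le2|1-\sqrt a|$ and the fact that the product is at most $\min\{1,\ell_{j-1}\}\le\sqrt{\ell_{j-1}}$. Since $\|\sqrt{\ell_j}-1\|_2=h_j$ and $h_j$ is nondecreasing in $j$, the right-hand side has $L^2$ norm at most $4h_j$.

Put $F_{-1}=\|\Lambda x\|^2$ and $F_{-1}'=\|\Lambda'y\|^2$. By the Cauchy--Schwarz inequality,
\[
\E\big[F_{j-1}\mathbf 1_{\{\tau=j\}}\big]\le8\kappa2^{-j}h_j,\qquad0\le j\le J.
\]
The construction is symmetric, so the same bound holds for $F_{j-1}'$. Also, $\E F_J,\E F_J'\le\kappa2^{-J}$. The lemma follows because $\|\Lambda x-\Lambda'y\|^2\le2F_{\tau-1}+2F_{\tau-1}'$.
\end{proof}

\subsection{Relative bound on the sample covariance}
From now on,
\[
\beta:=C_0\sqrt{\frac{\log n}{n}},
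\]
where $C_0\ge1$ is a universal constant fixed in the next proof. Estimates of the following kind are standard for ridge regression.

\begin{lemma}\label{cov}
With probability at least $0.99$, for all $\theta\in[\beta,1]$, all $u\in\cH$ and every operator $X$ with $X^*X=\hS$,
\begin{gather}
\|XQ_\theta\|\le2\theta,\qquad\|\Sigma^{1/2}u\|\le2\|Xu\|+2\beta\|u\|,\label{cov1}\\
\|Q_\theta\hS P_\theta u\|\le2\beta\|\Sigma^{1/2}u\|,\label{cov2}\\
\|\Sigma^{-1/2}P_\theta\,\hS\,\Sigma^{-1/2}P_\theta-P_\theta\|\le2\beta/\theta.\label{cov3}
\end{gather}
\end{lemma}

\begin{proof}
We use the following form of Bernstein's inequality \cite[Theorem 7.7.1]{Tropp}. If $\xi_i$ are independent, centered, self-adjoint matrices with $\|\xi_i\|\le L$ and $\sum_i\E\xi_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+L/3$,
\[
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).
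\]
Fix $\theta\in[\beta,1]$ and put $z_i=(\Sigma+\theta^2)^{-1/2}x_i$. Then $\|z_i\|^2\le\theta^{-2}\le n$ and $\E z_i\otimes z_i\preceq I$. Take $\xi_i=z_i\otimes z_i-\E z_i\otimes z_i$, $L=\theta^{-2}$, $t=n\beta/(2\theta)$ and $V=n\theta^{-2}(\E z_1\otimes z_1+e\otimes e)$, where $e$ is a unit vector. Apply the inequality to the compressions to an increasing sequence of finite-dimensional subspaces that contain $e$ and have dense union. In the limit,
\[
\mathbb P\Big(\big\|(\Sigma+\theta^2)^{-1/2}(\hS-\Sigma)(\Sigma+\theta^2)^{-1/2}\big\|>\frac\beta{2\theta}\Big)\le16n\,e^{-n\beta^2/18}.
\]
Choose $C_0$ large and take a union bound over the values $\theta=2^i\beta\le1$, $i\ge0$. Put $|u|_\theta^2=\langle u,\Sigma u\rangle+\theta^2\|u\|^2$, which increases with $\theta$. We conclude that with probability at least $0.99$,
\begin{equation}\label{relative}
|\langle u,(\hS-\Sigma)v\rangle|\le\frac\beta\theta\,|u|_\theta|v|_\theta\qquad\text{for all }u,v\in\cH,\ \theta\in[\beta,1].
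\end{equation}
Taking $u=v$ and $\theta=2\beta$ gives $\langle u,\Sigma u\rangle\le2\|Xu\|^2+4\beta^2\|u\|^2$, which implies the second bound in \eqref{cov1}. The other three bounds follow from \eqref{relative}, since $Q_\theta\Sigma P_\theta=0$, $|Q_\theta u|_\theta\le\sqrt2\,\theta\|u\|$ and $|P_\theta u|_\theta\le\sqrt2\,\|\Sigma^{1/2}P_\theta u\|$.
\end{proof}

\section{Proof of upper bounds in Theorem \ref{main}}\label{upper}
Let $0<\eta\le1$, and let $K:\cK\to\cH$ have norm at most $2$. We call a family of operators $K_\theta:\cK\to\cH$, $\theta\in[\eta,1]$, a \textbf{$\mu$-resolution} of $K$ if
\begin{equation}\label{resolution}
\|K_\theta\|\le2,\qquad K_\theta=P_{\theta/16}K_\theta,\qquad\|\Sigma^{1/2}(K-K_\theta)\|\le4\theta.
\end{equation}
Part I proves the next proposition. Part II constructs the resolutions to which we apply it.

\begin{proposition}\label{core}
Let $\mu,\nu\in\cP$. With probability at least $0.99$, the following holds for all $\eta\in[n^{-1/2},1]$, $\gamma\in\Pi(\mu_n,\nu_n)$ and $K,K':\cK\to\cH$ of norm at most $2$. If $K$ has a $\mu$-resolution and $K'$ has a $\nu$-resolution such that
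\begin{equation}\label{match}
\|X_\gamma K_\theta-Y_\gamma K_\theta'\|\le\eta\qquad\text{for all }\theta\in[\eta,1],
\end{equation}
then there is $\pi\in\Pi(\mu,\nu)$ with
\[
\|X_\pi K-Y_\pi K'\|^2\le C\log n\Big(\eta+\frac{\log n}{\sqrt n}\Big).
\]
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{core}}
\begin{proof}
Extending the operators by zero, we may assume that $\cK$ is infinite-dimensional. Let $A$ range over the positive semi-definite operators on $\cK$ of finite rank and trace $1$. The quantity $\int\|A^{1/2}(K^*x-K'^*y)\|^2d\pi$ is affine and continuous in each of $A$ and $\pi$, and $\Pi(\mu,\nu)$ is convex and weakly compact. So the minimax theorem \cite{Sion} gives, as in \cite{Paty},
\begin{equation}\label{minimax}
\inf_\pi\|X_\pi K-Y_\pi K'\|^2=\sup_A\inf_\pi\int\|A^{1/2}K^*x-A^{1/2}K'^*y\|^2\,d\pi.
\end{equation}
Fix $A=\sum_{a\ge1}\alpha_ae_a\otimes e_a$, with $(e_a)$ orthonormal and $\alpha_1\ge\alpha_2\ge\cdots\ge0$. Then
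\begin{equation}\label{alpha}
\alpha_a\le\frac1a,\qquad\sum_{l\ge0}2^l\alpha_{2^l}\le2.
\end{equation}

\emph{Step 1: The observations.} Let $J$ be the largest integer with $2^{-J}\ge\eta$, so that $0\le J\le\frac12\log_2n$. For $0\le l\le j\le J$, put
\[
I_l:=\{a\in\mathbb N:2^l\le a<2^{l+1}\},\qquad\theta(j,l):=2^{l/2-j}\in[\eta,1].
\]
Let $d_j=2^{j+1}-1$. Define $B_j:\cH\to\R^{d_j}$ and $L_j:\R^{d_j}\to\cK$ by
\[
(B_jx)_a:=2^{j/2}\langle K_{\theta(j,l)}e_a,x\rangle\quad(a\in I_l,\ l\le j),\qquad L_jz:=2^{-j/2}\sum_{a\le d_j}\sqrt{\alpha_a}\,z_ae_a.
\]
Define $B_j'$ in the same way from $(K_\theta')$. We will apply Lemma \ref{couple} with $\Lambda=A^{1/2}K^*$ and $\Lambda'=A^{1/2}K'^*$, which have norm at most $2$.

\emph{Step 2: The unexplained cost.} Fix $j$. For $l\le j$, let
\[
G_l:=\sum_{a\in I_l}\langle(K-K_{\theta(j,l)})e_a,x\rangle^2,\qquad x\sim\mu.
\]
Bessel's inequality gives $G_l\le16$, and \eqref{resolution} gives $\E G_l\le16\cdot2^l\theta(j,l)^2=16\cdot4^{l-j}$. Hence $\|G_l\|_2\le16\cdot2^{l-j}$. In the notation of Lemma \ref{couple},
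\[
F_j\le2\sum_{l\le j}\alpha_{2^l}G_l+2^{1-j}\sum_{a\le d_j}\alpha_a(g_j)_a^2+\sum_{a>d_j}\alpha_a\langle e_a,K^*x\rangle^2.
\]
By \eqref{alpha}, the three terms have $L^2$ norms at most $64\cdot2^{-j}$, $2\sqrt3\cdot2^{-j}$ and $2\cdot2^{-j}$. The same bounds apply to $F_j'$, so we may take $\kappa=70$.

\emph{Step 3: The Hellinger distances.} For $a\in I_l$, the $a$-th coordinate of $B_j$ is the inner product with a vector in $P_{\theta(j,l)/16}\cH$. This space has dimension at most $256\cdot2^{2j-l}$, and $|I_l|=2^l$. It follows that the stacked map $(B_0,\ldots,B_j)$ lies in a linear space $\mathcal B_j$ of dimension at most
\[
\sum_{i\le j}256\,(i+1)4^i\le C4^j\log n.
\]
The space $\mathcal B_j$ depends only on $\mu$ and $j$. In particular, it does not depend on $A$, $K$, $\eta$ or the resolution. The stacked map has norm at most $(\sum_{i\le j}4(i+1)2^i)^{1/2}\le n^2$. The same statements hold for $(B_0',\ldots,B_j')$ and a space $\mathcal B_j'$.

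The event in the proposition is that Lemma \ref{test} holds for $(\mathcal B_j,\mathcal B_j')$ for all $0\le j\le\frac12\log_2n$. It has probability at least $0.99$. By \eqref{match},
\[
\int\|B_ix-B_i'y\|^2\,d\gamma\le2^id_i\,\eta^2\le2\cdot4^i\eta^2,\qquad 0\le i\le J.
\]
So on this event, $h_j\le C2^j(\eta+\log n/\sqrt n)$ for all $j\le J$.

Since $2^{-J}<2\eta$, Lemma \ref{couple} now bounds the infimum on the right-hand side of \eqref{minimax} by $C(J+1)(\eta+\log n/\sqrt n)$. This bound does not depend on $A$, and the proposition follows.
\end{proof}

\subsection{Part II: Proof of the upper bounds}
The matching condition \eqref{match} asks for accuracy $\eta$ even when the truncation level $\theta$ is much larger than $\eta$. We obtain it by a perturbation argument of Davis--Kahan type \cite{DK}.

\begin{proof}[Proof of (a)]
We work on the intersection of the events in Proposition \ref{core} and in Lemma \ref{cov} for $\mu$ and for $\nu$. It has probability at least $0.97$. Since $S_k\le\sqrt k\,S_1$ \cite[Lemma 2.1]{Vasan}, we may take $k=1$.

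Let $O\in\cO$. Choose $\gamma\in\Pi(\mu_n,\nu_n)$ such that $X=X_\gamma$ and $Y=Y_\gamma$ satisfy $\|XO^*-Y\|=S_1(O_\#\mu_n,\nu_n)$. Put
\[
\eta_0:=\|XO^*-Y\|+\beta,\qquad\eta:=16\eta_0.
\]
We may assume that $\eta\le1$, since $S_1\le2$. Let $T:=Y$. For $\theta\in[\eta,1]$, let $\hP_\theta$ be the spectral projection of $T^*T$ for $[\theta^2,\infty)$.

\emph{Claim.} If $K\in\cO$ and $\|XK-T\|\le\eta_0$, then $K_\theta:=P_{\theta/16}K\hP_\theta$ is a $\mu$-resolution of $K$, and $\|XK_\theta-T\hP_\theta\|\le2\eta_0$.

To prove the claim, we may replace $T$ by $TK^*$ and assume that $K=I$. Abbreviate $P=P_{\theta/16}$, $Q=I-P$ and $\hP=\hP_\theta$, and note that $\theta/16\ge\eta_0\ge\beta$. Since $I-P\hP=Q+P(I-\hP)$, the bound \eqref{cov1} gives
\[
\|\Sigma^{1/2}(I-P\hP)\|\le\frac\theta{16}+2\|X(I-\hP)\|+2\beta\le\frac\theta{16}+2(\theta+\eta_0)+2\beta\le4\theta.
\]
So \eqref{resolution} holds.

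Next, let $N$ be the inverse of $T^*T$ on the range of $\hP$, extended by zero. Then $\|N\|\le\theta^{-2}$ and $\|TN\|\le\theta^{-1}$. By \eqref{cov1}, we have $\|\Sigma^{1/2}N\|\le3/\theta$ and $\|XQ\|\le\theta/8$. From $\hP=T^*TN$ and $N=\hP N$, we obtain
\[
Q\hP=Q(T-X)^*TN+QX^*(T-X)N+(QX^*XQ)(Q\hP)N+Q\hS PN.
\]
Bounding the last term by \eqref{cov2}, we get
\[
\|Q\hP\|\le\frac{\eta_0}\theta+\frac{\eta_0}{8\theta}+\frac1{64}\|Q\hP\|+\frac{6\beta}\theta.
\]
Hence $\|Q\hP\|\le8\eta_0/\theta$, and
\[
\|XP\hP-T\hP\|\le\|XQ\|\,\|Q\hP\|+\|X-T\|\le2\eta_0.
\]
This proves the claim.

Apply the claim to $\mu$, $X$ and $K=O^*$, and then to $\nu$, $Y$ and $K'=I$, with the same $T$. The two resolutions satisfy $\|XK_\theta-YK_\theta'\|\le4\eta_0\le\eta$. Proposition \ref{core} now gives $\pi\in\Pi(\mu,\nu)$ with
\[
S_1^2(O_\#\mu,\nu)\le\|X_\pi O^*-Y_\pi\|^2\le C\log n\Big(S_1(O_\#\mu_n,\nu_n)+\frac{\log n}{\sqrt n}\Big).\qedhere
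\]
\end{proof}

\begin{proof}[Proof of the upper bound in (b)]
Couple the two Gram matrices so that they are equal with probability at least $1/2$. Then draw each sample from its conditional law given its Gram matrix. With positive probability, the Gram matrices are equal and the event in (a) occurs. In that case, $x_i\mapsto y_i$ extends to a linear isometry between two finite-dimensional subspaces, and hence to some $O\in\cO$. Then $O_\#\mu_n=\nu_n$, and (a) gives the bound.
\end{proof}

\section{Proof of lower bounds in Theorems \ref{main}, \ref{gromov} and \ref{graphon}}\label{lower}
\begin{proof}
Let $\zeta=1/(8\sqrt n)$, $p=1/4$ and $p'=p+\zeta$. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(p')^{\otimes n}$ from $\mathrm{Bernoulli}(p)^{\otimes n}$ is at most $n\zeta^2/(p(1-p))=1/12$. By Pinsker's inequality, their total variation distance is less than $1/2$. In each example below, the two laws $\Gamma_n$ are the images of these product measures under a common map. So the total variation hypothesis holds.

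For Theorem \ref{main}, take a unit vector $e$ and let $\mu=(1-p)\delta_0+p\delta_e$ and $\nu=(1-p')\delta_0+p'\delta_e$. For any $O\in\cO$, every coupling of $O_\#\mu$ and $\nu$ gives mass at least $\zeta$ to the pair $(0,e)$. Choosing a subspace $E$ that contains $e$, we get $\overline S_k(\mu,\nu)\ge\sqrt\zeta$.

For Theorem \ref{gromov}, take two points at distance $1$, with weights $(p,1-p)$ in $\bX$ and $(p',1-p')$ in $\bX'$. Under any coupling, the two distances differ by $1$ with probability at least $2p'(1-p')-2p(1-p)\ge\zeta/2$. So $GW(\bX,\bX')\ge\sqrt{\zeta/2}$.

For Theorem \ref{graphon}, take $U=\mathbf 1_{[0,p]^2}$ and $U'=\mathbf 1_{[0,p']^2}$. Under a coupling $\pi$, the difference of the operators is $\mathbf 1_E\otimes\mathbf 1_E-\mathbf 1_F\otimes\mathbf 1_F$, where $\pi(E)=p$ and $\pi(F)=p'$. Applying it to $\mathbf 1_{F\setminus E}$ shows that its norm is at least $\sqrt{\pi(F\setminus E)\,\pi(F)}\ge\sqrt\zeta/2$.
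\end{proof}

\section{Proof of upper bounds in Theorem \ref{gromov}}\label{secgromov}
In this section and the next, we use the following identity, valid for self-adjoint $T,T'$:
\begin{equation}\label{identity}
RTR^*-R'T'R'^*=(RT-R'T')R^*+R'(T'-T)R^*+R'(RT-R'T')^*.
\end{equation}

\begin{proof}
The upper bound in (b) follows from (a) by coupling the distance matrices, as in Section \ref{upper}. We prove (a).

\emph{Step 1: Reduction to Hilbert space.} By Schoenberg's theorem \cite{Schoenberg}, the kernel $e^{-d}$ is positive semi-definite when $d$ has negative type. So there is a continuous map $\Phi$ from $\Omega$ to the unit sphere of $\cH$ with $\langle\Phi(s),\Phi(t)\rangle=e^{-d(s,t)}$. Let $\mu=\Phi_\#\mathfrak m$, and define $\nu$ from $\bX'$ in the same way. Put
\[
\mathcal I(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\|X_\pi X_\pi^*-Y_\pi Y_\pi^*\|_{\HS}.
\]
The operator here has kernel $\langle x,x'\rangle-\langle y,y'\rangle$. Couplings of $\mu,\nu$ lift to couplings of $\mathfrak m,\mathfrak m'$ by disintegration, and all distances lie in $[0,1]$. Hence $\mathcal I(\mu,\nu)\le GW(\bX,\bX')\le e\,\mathcal I(\mu,\nu)$, and likewise for the empirical measures. So it suffices to prove (a) for $\mathcal I$.

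Since $\E\|\hS-\Sigma\|_{\HS}^2\le1/n$, with probability at least $0.98$ we have
\begin{equation}\label{hs}
\|\hS-\Sigma\|_{\HS}\le10/\sqrt n,\qquad\|\hS'-\Sigma'\|_{\HS}\le10/\sqrt n.
\end{equation}
Let $\gamma$ attain $\mathcal I(\mu_n,\nu_n)$. Write $X=X_\gamma$, $Y=Y_\gamma$ and $\eta=\|XX^*-YY^*\|_{\HS}+n^{-1/2}\le3$. Embed $L^2(\gamma)$ in an infinite-dimensional space $\cK$. By the polar decomposition, there are isometries $V,V':\cH\to\cK$ with $X=V\hS^{1/2}$ and $Y=V'\hS'^{1/2}$. Put $\Lambda=V\Sigma^{1/2}$ and $\Lambda'=V'\Sigma'^{1/2}$.

\emph{Step 2: The observations.} Let $J=\lceil\frac12\log_2n\rceil$. For $0\le j\le J$ and $t\ge0$, define
\[
\chi_j(t):=\min\{1,(2^jt-1)_+\},\qquad\psi_j(t):=\sqrt t\,\chi_j(t),\qquad\phi_j(t):=t\,\chi_j(t).
\]
Let $r_j-1$ be the total number of eigenvalues of $\Sigma$ and $\Sigma'$ that exceed $2^{-j}$. Both traces are at most $1$, so
\begin{equation}\label{rsum}
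\sum_j2^{-j}r_j\le6.
\end{equation}
Put $M_j=V\psi_j(\Sigma)$ and $M_j'=V'\psi_j(\Sigma')$. Choose an isometry $E_j:\R^{r_j}\to\cK$ whose range contains the ranges of $M_j$ and $M_j'$. With $\sigma_j=(2^jr_j)^{-1/2}$, let
\[
B_j=\sigma_j^{-1}E_j^*M_j,\qquad B_j'=\sigma_j^{-1}E_j^*M_j',\qquad L_j=\sigma_jE_j.
\]
Then $\Lambda x-L_jZ_j=(\Lambda-M_j)x-\sigma_jE_jg_j$ and $\|\Lambda-M_j\|^2\le2^{1-j}$. So $\|F_j\|_2\le(4+2\sqrt3)2^{-j}$, and likewise for $F_j'$. Thus Lemma \ref{couple} applies with $\kappa=8$.

\emph{Step 3: The Hellinger distances.} Suppose that $A,A'$ are self-adjoint with orthonormal eigenbases $(u_a),(v_b)$ and eigenvalues $(s_a),(t_b)$. For any continuous function $f$,
\[
\langle u_a,(f(A)-f(A'))v_b\rangle=(f(s_a)-f(t_b))\langle u_a,v_b\rangle.
\]
The function $\phi_j$ is $3$-Lipschitz. The function $z\mapsto\psi_j(z^2)$ is $5$-Lipschitz on $[0,\infty)$, so $\sqrt s\,|\psi_j(s)-\psi_j(t)|\le5|s-t|$. Comparing matrix entries therefore gives
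\begin{align*}
\|\phi_j(XX^*)-\phi_j(YY^*)\|_{\HS}&\le3\|XX^*-YY^*\|_{\HS},\\
\|XM_j^*-\phi_j(XX^*)\|_{\HS}=\big\|\hS^{1/2}\big(\psi_j(\Sigma)-\psi_j(\hS)\big)\big\|_{\HS}&\le5\|\hS-\Sigma\|_{\HS},
\end{align*}
and likewise for $Y$. By \eqref{hs}, we get $\|XM_j^*-YM_j'^*\|_{\HS}\le C\eta$. Equivalently,
\[
\int\|B_jx-B_j'y\|^2\,d\gamma\le C2^jr_j\eta^2.
\]
The map $B_j$ vanishes on the orthogonal complement of a nonrandom subspace of dimension at most $r_j$. So it lies in a nonrandom linear space of dimension at most $r_j^2$. By \eqref{rsum}, its norm is at most $\sqrt6\cdot2^j$. The same holds for $B_j'$. Apply Lemma \ref{test} to the stacked maps for each $j\le J$. Since $r_j$ is nondecreasing, with probability at least $0.99$ it gives
\[
h_j\le C\eta\sqrt{2^jr_j}+C\sqrt{\frac{\log n}n}\,\sum_{i\le j}r_i,\qquad0\le j\le J,
\]
whenever \eqref{hs} holds. By \eqref{rsum} and the Cauchy--Schwarz inequality, $\sum_{j\le J}2^{-j}h_j\le C\eta\sqrt{\log n}$. So Lemma \ref{couple} gives $\pi\in\Pi(\mu,\nu)$ with
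\begin{equation}\label{gwcoupling}
\|X_\pi\Lambda^*-Y_\pi\Lambda'^*\|_{\HS}^2\le C\eta\sqrt{\log n}.
\end{equation}

\emph{Step 4: Conclusion.} Write $X_\pi=\iota\Sigma^{1/2}$ and $Y_\pi=\iota'\Sigma'^{1/2}$ with partial isometries $\iota,\iota'$. Put $R=\iota V^*$ and $T=V\Sigma V^*$, and define $R',T'$ in the same way. Then $RT=X_\pi\Lambda^*$ and $RTR^*=X_\pi X_\pi^*$. Since $XX^*=V\hS V^*$ and $YY^*=V'\hS'V'^*$, the bounds \eqref{hs} give $\|T-T'\|_{\HS}\le C\eta$. Now \eqref{identity}, \eqref{gwcoupling} and $\eta\le3$ show that $\mathcal I^2(\mu,\nu)\le C\eta\sqrt{\log n}$, with probability at least $0.97$.
\end{proof}

\section{Proof of upper bound in Theorem \ref{graphon}}\label{secgraphon}
Take $\cH=L^2[0,1]$, and identify a graphon $U$ with its integral operator. Put $x(t)=U(t,\cdot)$, and let $\mu\in\cP$ be the law of $x(t)$ for uniform $t$. Then $\Sigma=U^2$ and $\langle u,x(t)\rangle=(Uu)(t)$. Let $(a_{ij})$ be the adjacency matrix of the graph sampled at $t_1,\ldots,t_n$. Define
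\[
T:=\frac1n(a_{ij}),\qquad Xu:=n^{-1/2}\big(\langle u,x(t_i)\rangle\big)_{i\le n},\qquad K:=U^{-1}P_{4\beta}X^*:\R^n\to\cH,
\]
where $U$ is inverted on the range of $P_{4\beta}$. Then
\begin{equation}\label{algebra}
X^*X=\hS,\qquad XP_{4\beta}=K^*U,\qquad XK=K^*UK.
\end{equation}

\subsection{Approximation of the adjacency matrix}
We first compare $T$ with a sampled spectral truncation of $U$, in the spirit of \cite{KG}.

\begin{lemma}\label{adjacency}
$\E\|T-XK\|\le C\beta$.
\end{lemma}

\begin{proof}
Put $U_0(s,t)=\langle x(s),U^{-1}P_{4\beta}x(t)\rangle$ and $U_1=U-U_0$. These kernels are symmetric, $|U_0|\le1/(4\beta)$ and $U_1(s,\cdot)=Q_{4\beta}x(s)$. The matrix $n(T-XK)$ is the sum of
\[
\big((a_{ij}-U(t_i,t_j))\mathbf 1_{i\ne j}\big),\qquad-\operatorname{diag}\big(U_0(t_i,t_i)\big),\qquad M:=\big(U_1(t_i,t_j)\mathbf 1_{i\ne j}\big).
\]
Given the points $t_i$, the first matrix is symmetric with independent centered entries in $[-1,1]$ above the diagonal. So its expected norm is at most $C\sqrt n$ \cite[Corollary 4.4.8]{VershyninBook}. The second matrix has norm at most $\sqrt n$.

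For the third, let $S$ be a uniformly random subset of $\{1,\ldots,n\}$. Then $M$ is four times the average over $S$ of its $S\times S^c$ block, padded with zeros. Hence $\E\|M\|\le4\E\|\widetilde M\|$, where $\widetilde M=(U_1(t_i,s_j))_{i,j\le n}$ and $(s_j)$ is an independent copy of $(t_j)$. For bounded i.i.d.\ vectors $z_i$ in a separable Hilbert space,
\begin{equation}\label{rudelson}
\E\Big\|\sum_{i=1}^nz_i\otimes z_i\Big\|\le2n\|\E z_1\otimes z_1\|+C\log n\cdot\E\max_{i\le n}\|z_i\|^2.
\end{equation}
This follows from \cite[Theorem 5.48]{Vershynin}; for the passage to infinite dimensions, see the proof of \cite[Lemma 2.4]{Vasan}.

Apply \eqref{rudelson} to the rows $z_i$ of $\widetilde M$, conditionally on $(s_j)$. Their second moment matrix is the Gram matrix of the vectors $Q_{4\beta}x(s_j)$. By \eqref{rudelson} again, its expected norm is at most $32n\beta^2+C\log n$. Next, given $t_i$, the variable $\|z_i\|^2$ is a sum of $n$ independent terms with means at most $1$ and values in $[0,b]$, where $b=n/\log n$. Therefore $\E\exp(\|z_i\|^2/b)\le e^{(e-1)n/b}\le n^2$, and Jensen's inequality gives $\E\max_i\|z_i\|^2\le b\log(n^3)=3n$. Altogether, $\E\|\widetilde M\|^2\le Cn^2\beta^2$.
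\end{proof}

\subsection{Proof of the upper bound}
\begin{proof}
Define $\nu$, $Y$ and $K'$ from $U'$ in the same way. Couple the two sampling procedures so that the graphs are equal with probability at least $1/2$. Let $\eta_0=C_1\beta$, where $C_1\ge4$ is a large universal constant, and let $\eta=16\eta_0\le1$. By Lemma \ref{adjacency} and Markov's inequality, there is an outcome with the following properties. The two graphs have the same matrix $T$, the events in Proposition \ref{core} and in Lemma \ref{cov} for $\mu$ and $\nu$ occur, and
\[
\|T-XK\|\le\eta_0,\qquad\|T-YK'\|\le\eta_0.
\]
Fix such an outcome. By \eqref{cov3},
\begin{equation}\label{almostiso}
\|P_\theta KK^*P_\theta-P_\theta\|\le2\beta/\theta,\qquad4\beta\le\theta\le1.
\end{equation}
In particular, $\|K\|^2\le3/2$, and $\|u\|\le\sqrt2\,\|K^*u\|$ for $u\in P_{4\beta}\cH$. With \eqref{algebra}, this gives
\begin{equation}\label{UK}
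\|UKv\|\le\sqrt2\,\big(\|Tv\|+\eta_0\|v\|\big),\qquad v\in\R^n.
\end{equation}

\emph{Step 1: The resolutions.} Fix $\theta\in[\eta,1]$. Let $P=P_{\theta/16}$ and $Q=P_{4\beta}-P$. Let $\hP$ be the spectral projection of $T$ for the eigenvalues of modulus at least $\theta$, and put $K_\theta=PK\hP$. By \eqref{UK},
\[
\|U(K-K_\theta)\|\le\|UQK\|+\|UK(I-\hP)\|\le\theta/8+\sqrt2\,(\theta+\eta_0)\le4\theta.
\]
So $(K_\theta)$ is a $\mu$-resolution of $K$.

Let $N$ be the inverse of $T$ on the range of $\hP$, extended by zero. Then $\|N\|\le1/\theta$, and $\|UKN\|\le2$ by \eqref{UK}. The operator $H:=UQK\hP=UQKTN$ satisfies
\[
H=UQK(T-K^*UK)N+(UQKK^*)HN+(UQKK^*P)\,UKN.
\]
By \eqref{cov2}, the operator $UQKK^*P=Q\hS U^{-1}P$ has norm at most $2\beta$. Hence
\[
\|H\|\le\frac{\eta_0}8+\frac3{32}\|H\|+4\beta,
\]
and so $\|H\|\le2\eta_0$. By \eqref{algebra},
\[
\|XK_\theta-T\hP\|\le\|K^*H\|+\|XK-T\|\le5\eta_0.
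\]
The same construction for $U'$, with the same $\hP$, gives a $\nu$-resolution of $K'$ such that $\|XK_\theta-YK_\theta'\|\le10\eta_0\le\eta$. This is \eqref{match} for the coupling $\gamma$ that pairs the samples by their indices.

\emph{Step 2: Conclusion.} Put $\varepsilon=n^{-1/4}\log n$. Lift the coupling given by Proposition \ref{core} to a coupling $\pi$ of two copies of Lebesgue measure. Let $\iota,\iota':\cH\to L^2(\pi)$ be the isometries induced by the two coordinates. The conclusion of the proposition reads
\begin{equation}\label{onesided}
\|\iota UK-\iota'U'K'\|\le C\varepsilon.
\end{equation}
Let $\theta_1=\sqrt\beta$, so that $4\beta\le\theta_1\le C\varepsilon$, and put $\widetilde K=P_{\theta_1}K$. We write $\approx$ for equality up to an error of norm at most $C\varepsilon$. We have $UP_{\theta_1}\approx U$, and hence $T\approx\widetilde K^*U\widetilde K$. Also, $\widetilde K\widetilde K^*\approx P_{\theta_1}$ by \eqref{almostiso}. Therefore
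\[
\widetilde KT\approx U\widetilde K\approx UK,\qquad\widetilde KT\widetilde K^*\approx U\widetilde K\widetilde K^*\approx U,
\]
and likewise for $U'$ and $\widetilde K'=P'_{\theta_1}K'$. Put $R=\iota\widetilde K$ and $R'=\iota'\widetilde K'$. Then $RT\approx R'T$ by \eqref{onesided}, and \eqref{identity} with $T'=T$ gives
\[
\iota U\iota^*\approx RTR^*\approx R'TR'^*\approx\iota'U'\iota'^*.
\]
Since $\iota U\iota^*-\iota'U'\iota'^*$ is the integral operator on $L^2(\pi)$ with kernel $U(s,t)-U'(s',t')$, we conclude that $\delta_{\mathrm{op}}(U,U')\le C\varepsilon$.
\end{proof}

\section{Possible Refinements}\label{refine}
Under polynomial spectral decay, empirical measures may still converge only at a logarithmic rate, even in $S_1$ \cite[Section 5]{Vasan}. Reconstruction then holds at a polynomial rate in the classical 2-Wasserstein distance $W_2$.

\begin{remark}
Let $\alpha>1$, $r>0$ and $n\ge3$. Suppose that $\mu,\nu\in\cP$ satisfy $\TV(\Gamma_n(\mu),\Gamma_n(\nu))\le1/2$, and that the $j$-th largest eigenvalues of $\Sigma$ and $\Sigma'$ are at most $rj^{-\alpha}$ for every $j$. Then
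\[
\inf_{O\in\cO}W_2(O_\#\mu,\nu)\le C_{\alpha,r}\Big(\frac{\log n}{n^{1/4}}\Big)^{1-1/\alpha},
\]
where $C_{\alpha,r}$ depends only on $\alpha$ and $r$.
\end{remark}

\begin{proof}
Put $\varepsilon=n^{-1/4}\log n$. We may assume that $\varepsilon\le1$. By Theorem \ref{main}(b), there are $O$ and $\pi$ with $\|X_\pi O^*-Y_\pi\|\le C\varepsilon$. Let $E$ be spanned by $k$ leading eigenvectors of each of $O\Sigma O^*$ and $\Sigma'$. Splitting $Ox-y$ along $E$ and $E^\perp$ gives
\[
\int\|Ox-y\|^2\,d\pi\le Ck\varepsilon^2+4r\sum_{j>k}j^{-\alpha}.
\]
Now take $k=\lceil\varepsilon^{-2/\alpha}\rceil$.
\end{proof}

\begin{remark}\label{negtype}
Negative type cannot be dropped from Theorem \ref{gromov}. Let $(G_m)$ be a quasirandom sequence of graphs of edge density $1/2$, such as the Paley graphs. Give $G_m$ the uniform measure, and let distinct vertices be at distance $1/2$ if they are adjacent and at distance $1$ otherwise. For fixed $n$, the laws $\Gamma_n(G_m)$ converge in total variation as $m\to\infty$. Fix a large $m$ and let $m'\to\infty$. Under any coupling, the conditional law of a point of $G_{m'}$, given its partner in $G_m$, has density at most $|G_m|$ with respect to the uniform measure. So, given their partners, two independent points of $G_{m'}$ are adjacent with probability $1/2+o(1)$, uniformly over couplings. It follows that $GW^2(G_m,G_{m'})\ge1/8-o(1)$.
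\end{remark}

\begin{remark}
We have not determined whether the logarithmic factors are necessary, nor the optimal dependence on $k$ in Theorem \ref{main}. The lower bounds of Section \ref{lower} use laws $\Gamma_n$ that are close but not equal, so they do not exclude a faster rate when these laws coincide. For the cut distance, our example gives only a lower bound of order $n^{-1/2}$, and we do not claim that the exponent $1/4$ is optimal there.
\end{remark}

\end{document}
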